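\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pol}{\mathcal{P}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Root-$n$ Treatment Effects from Interpolating Regression\\ with Double and Single Descent in a Nonparametric Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prompted by evidence that regressions with a perfect in-sample fit can estimate average treatment effects well, we study minimum-norm least squares on Gaussian random features of $d$ continuous covariates. The outcome model is nonparametric, and the interpolating fit is inconsistent for it. We prove that for $d\ge3$ the resulting treatment-effect estimate is nevertheless root-$n$ consistent. For Mat\'ern features it is asymptotically normal and has valid standard errors, without a penalty, sample splitting, or a propensity model. We also derive the double-descent curve. With $n$ controls, $m$ treated units, and $\ell\ge n+2$ features, the imputation risk has exact order $(1/n+1/m)\,\ell/(\ell-n-1)$. For $d\le2$ we determine exactly when this conclusion survives. Finally, we show that synthetic control on the same features has no peak in any dimension.
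\end{abstract}

\section{Introduction}

Motivated by the empirical findings of \citet{spiess2023}, we ask whether a regression that interpolates noisy outcomes can deliver valid causal inference. Those authors impute average outcomes with thousands of constructed regressors and observe a double-descent curve. For synthetic control they observe a single descent. They explain both through model averaging under a high-level permutation condition, and they leave open primitive conditions, the behavior of the bias, and the comparison with simple models chosen by hand. Their bound compares larger models with smaller ones. It does not say whether any of these models is consistent.

Standard theory gives little reason for optimism. Inference after machine learning usually requires consistent first steps and a correction based on residuals \citep{chernozhukov2018}. Minimum-norm interpolation in a Sobolev space of fixed dimension is inconsistent \citep{rakhlin2019,buchholz2022}, and its in-sample residuals are all zero.

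We first show that averaging over the treated units removes the damage done by overfitting. In a model with at least three continuous covariates, the interpolating regression imputes an average over $m$ units with mean-squared error of exact order $1/n+1/m$, once the number of features exceeds $n$ by a constant factor. It is thus inconsistent for one unit and attains the parametric rate for an average effect. We obtain the rest of the risk curve as well, including the order of the peak on both sides of the interpolation threshold. With one or two covariates, we give a necessary and sufficient condition on the features.

We then impose the convexity constraint of synthetic control in the same model and show that it removes the peak. Finally, we return to regression and prove that an ordinary normal confidence interval around the interpolating estimate is valid. This requires no smoothness of the propensity score, and the smoothness of the outcome model, which must exceed $d/2$, need not be known.

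The main difficulty is to bound the weights that the regression implicitly places on the controls. They can have either sign, no penalty limits their size, and random covariates produce both near-duplicates and gaps. We show that their sum of squares still has the smallest possible order.

We build on work that establishes root-$n$ rates and efficiency for kernel balancing and regression imputation \citep{newey2018,hirshberg2019,kallus2020,bruns2023}; see also \citet{han2026}. The closest result is that of \citet{hirshberg2019}, who prove efficiency of the kernel ridge plug-in estimator with a positive penalty, which also controls the weights. Our estimator has no penalty. Single-neighbor matching interpolates too, but its bias is generally not negligible with several continuous covariates \citep{abadie2006}. \citet{huling2024} prove a root-$n$ rate for unpenalized nonnegative weights while assuming a bound on the largest weight. The literature on interpolation mainly concerns prediction \citep{bartlett2020,hastie2022,mallinar2022,barzilai2024,karhadkar2026}, including prediction of conditional effects \citep{kato2022}. In our model even a sharp bound on prediction risk would bound the risk of the average only by a constant. In numerical integration, \citet{karvonen2019} bound kernel quadrature weights through the separation of the nodes, and \citet{krieg2024} obtain optimal rates for random nodes without noise. We are not aware of an earlier root-$n$ or normality result for treatment effects from minimum-norm interpolation in a nonparametric model.

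Section~\ref{sec:ols} derives the risk curve for regression, and Section~\ref{sec:sc} treats synthetic control. Section~\ref{sec:inf} gives confidence intervals. Section~\ref{sec:concl} discusses limitations. All proofs are in the appendix.

\section{Double Descent for Regression Imputation}\label{sec:ols}

In this section we determine how the error of an imputed average depends on the number of regressors.

\subsection{Setup and Estimator}

We observe $n$ i.i.d.\ controls $(x_i,y_i)$ and, independently, $m$ i.i.d.\ treated units $(z_j,y_j^1)$, with covariates in $\Omega=[0,1]^d$. Control outcomes have conditional mean $\mu$ and variance $\sigma^2$, and treated outcomes have conditional mean $\mu_1$ and variance $\sigma_1^2$. Write $X=(x_i)$, $Z=(z_j)$, $Y=(y_i)$, and
\[
Lf=\frac1m\sum_{j=1}^m f(z_j),\qquad \theta=L\mu,\qquad \tau=L\mu_1-\theta .
\]
Under unconfoundedness, $\tau$ is the average effect on the treated given their covariates, as in \citet{abadie2006}. The task is to impute $\theta$.

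\begin{assumption}[Overlap and noise]\label{a:data}
The $x_i$ have density $p$ and the $z_j$ have density $q$. The functions $p$, $1/p$, $q$, $\sigma^2$, and $1/\sigma^2$ are bounded on $\Omega$.
\end{assumption}

\begin{assumption}[Random features]\label{a:feat}
The features $\phi_1,\phi_2,\ldots:\Omega\to\R$ are i.i.d.\ centered Gaussian processes, independent of the data. The reproducing kernel Hilbert space $H$ of their covariance $k$ is the Sobolev space $H^s(\Omega)$ with an equivalent norm, for some real $s>d/2$.
\end{assumption}

Each feature is thus a random linear combination of an infinite dictionary of transformations of the covariates. The leading examples are the Mat\'ern kernels, whose spectral densities are proportional to $(\kappa^2+|\xi|^2)^{-s}$ for a fixed $\kappa>0$. The Laplace kernel is the case $s=(d+1)/2$.

With $\ell$ features, let $\Phi=(\phi_j(x_i))\in\R^{n\times\ell}$ and $b=(L\phi_j)_{j\le\ell}$. The minimum-norm least-squares coefficient is $\hat\beta=\Phi^+Y$, where $\Phi^+$ is the pseudoinverse. The estimator and its risk are
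\[
\hat\theta=b'\hat\beta=\hat\gamma'Y,\qquad \hat\gamma=(\Phi^{+})'b,\qquad R(\ell)=\E[(\hat\theta-\theta)^2].
\]
The fit is perfect when $\ell\ge n$. As $\ell\to\infty$, the weights $\hat\gamma$ converge to
\[
\gamma=K^{-1}\big(Lk(x_i,\cdot)\big)_{i\le n},\qquad K=\big(k(x_i,x_j)\big)_{i,j\le n}.
\]
We set $\hat\gamma=\gamma$ for $\ell=\infty$, which corresponds to kernel regression with zero penalty.

Constants $c,C>0$, and those implicit in $\asymp$ and in ``$n$ large,'' may depend on $d$, $k$, $\mu$, and the bounds in the hypotheses. They never depend on $n$, $m$, or $\ell$.

\subsection{Theoretical Properties}

Our positive results for regression hold under the condition
\begin{equation}\label{D}
d\ge3\qquad\text{or}\qquad s<d. \tag{D}
\end{equation}
The central step is the following bound.

\begin{proposition}[Size of the implied weights]\label{p:weights}
Under Assumptions~\ref{a:data} and~\ref{a:feat} and \eqref{D}, for $n$ large and all $m\ge1$,
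\[
\E\|\gamma\|^2\asymp \frac1n+\frac1m .
\]
\end{proposition}

In words, for $m\ge n$ the weights are, up to a constant, as small as those of a sample mean. Each weight depends on the whole sample, so the proof must separate local from global effects. We bound $\gamma_i^2$ by a product of two factors. One measures the crowding of controls near $x_i$. The other measures the value of observing a ball around $x_i$, and it depends only on the controls outside that ball. We may therefore evaluate the second factor after replacing the controls inside the ball by well-separated ones, for which an energy estimate is available.

\begin{theorem}[Double descent for average effects]\label{t:curve}
Suppose Assumptions~\ref{a:data} and~\ref{a:feat} and \eqref{D} hold, $\mu\in H$, and $n$ is large.
\begin{enumerate}
\item For all $m\ge1$ and $n+2\le\ell\le\infty$,
\[
R(\ell)=R(\infty)+\frac{R_1}{\ell-n-1},\qquad\text{where}\quad R(\infty)\asymp\frac{R_1}{n}\asymp\frac1n+\frac1m
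\]
and $R_1$ does not depend on $\ell$.
\item If $|\ell-n|\le1$, then $R(\ell)=\infty$.
\item If $m\ge c_0n$ for a fixed $c_0>0$ and $1\le\ell\le n-2$, then
\[
\frac{c}{n-\ell}\le R(\ell)\le C\Big(\ell^{-2s/d}+\frac1{n-\ell}\Big).
\]
\end{enumerate}
\end{theorem}

For $m\ge c_0n$, the theorem determines the order of the risk at every $\ell\ge n^{d/(2s)}$. The first descent reaches the parametric rate, the risk diverges at the threshold, and the second descent returns to the parametric rate by $\ell=2n$. The factor $1/(\ell-n-1)$ comes from a familiar inverse-Wishart calculation \citep{breiman1983}; Gaussian random features are studied by \citet{jacot2020} and \citet{bach2024}. The new content of the first part is the size of $R(\infty)$ and $R_1$.

The theorem addresses the questions left open by \citet{spiess2023}. Features are exchangeable, so the average risk after dropping one is $R(\ell-1)$. The conclusion of their Proposition~5 therefore holds strictly for $\ell\ge n+2$, without a permutation condition. Moreover, as $n,m\to\infty$, least squares on a fixed finite list of continuous regressors has limiting error $\int(\bar\mu-\mu)q$, where $\bar\mu$ is the $L^2(p)$ projection of $\mu$ on that list. Whenever this error is nonzero, the interpolating model with $\ell\ge2n$ eventually beats the simple one.

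Condition \eqref{D} cannot be weakened in Theorem~\ref{t:curve}.

\begin{proposition}[Failure with few covariates and smooth features]\label{p:fail}
Suppose Assumptions~\ref{a:data} and~\ref{a:feat} hold with $d\le2$ and $s\ge d$, and control outcomes are conditionally Gaussian. If $n\to\infty$ with $n\le\ell\le Cn$, then $\sqrt n(\hat\theta-\theta)$ is not bounded in probability, for any $\mu$ and any sequence $m$.
\end{proposition}

The reason is geometric. A smooth function that separates two controls at distance $\delta$ has squared slope of order $\delta^{-2}$, and $|x|^{-2}$ is integrable near the origin exactly when $d\ge3$.

\section{Single Descent for Convex Weights}\label{sec:sc}

We next show that the peak disappears under the constraint used in synthetic control.

\subsection{Setup and Estimator}

The regression weights $\hat\gamma$ are the shortest minimizer of $\|\Phi'w-b\|$ over $w\in\R^n$. Minimum-norm synthetic control restricts this problem to the simplex $\mathcal W=\{w\ge0:\sum_iw_i=1\}$:
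\[
\hat w=\argmin_{w\in\widehat{\mathcal W}}\|w\|,\qquad \widehat{\mathcal W}=\argmin_{w\in\mathcal W}\|\Phi'w-b\|,\qquad R^{\rm SC}(\ell)=\E[(\hat w'Y-\theta)^2].
\]
In a panel interpretation, $x_i$ is a latent type, $\phi_j(x_i)$ is the outcome in pre-treatment period $j$, and the target is an aggregate of $m$ units.

\subsection{Theoretical Properties}

\begin{theorem}[No peak for synthetic control]\label{t:sc}
Suppose Assumptions~\ref{a:data} and~\ref{a:feat} hold, $1/q$ is bounded, $\mu\in H$, $m\ge c_0n$, and $n$ is large. For every finite $\ell\ge1$,
\[
\frac cn\le R^{\rm SC}(\ell)\le C\Big(\ell^{-2s/d}+\frac1n\Big).
\]
\end{theorem}

The upper bound decreases in both the number of donors and the number of features, and it does not require \eqref{D}. At $\ell=n$, regression has infinite risk while synthetic control has risk of order $1/n$. Two mechanisms are involved. When $\ell$ is at least of order $n$, nonnegativity and good balance force the weights to spread out, much as sign constraints regularize least squares \citep{slawski2013}. When $\ell$ is much smaller, exact balance is likely to be feasible, and the minimum-norm rule spreads the weights.

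\section{Inference Beyond the Interpolation Threshold}\label{sec:inf}

We now turn the regression estimate into a confidence interval. Let $\hat\tau=m^{-1}\sum_jy_j^1-\hat\theta$. The regression residuals vanish, so we use the nearest-neighbor variance estimates of \citet{abadie2006}. With $i'$ the control nearest to control $i$ and $j'$ the treated unit nearest to treated unit $j$, set
\[
\hat V=\sum_{i=1}^n\hat\gamma_i^2\,\frac{(y_i-y_{i'})^2}{2}+\frac1{m^2}\sum_{j=1}^m\frac{(y^1_j-y^1_{j'})^2}{2}.
\]

\begin{theorem}[Valid inference from an interpolating regression]\label{t:clt}
Suppose Assumptions~\ref{a:data} and~\ref{a:feat} and \eqref{D} hold with a Mat\'ern kernel. Let $\mu\in H^t(\Omega)$ for some $t>d/2$, let $\mu_1,\sigma^2,\sigma_1^2$ be continuous, and let outcomes have bounded conditional fourth moments. If $n\to\infty$ with $m\ge c_0n$ and $\liminf\ell/n>1$, where $\ell=\infty$ is allowed, then
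\[
\frac{\hat\tau-\tau}{\sqrt{\hat V}}\ \xrightarrow{d}\ \mathcal N(0,1)\qquad\text{and}\qquad \hat V=O_p(1/n).
\]
The same holds for non-Gaussian i.i.d.\ features with $\E[\phi_1(x)\phi_1(x')]=k(x,x')$ and $\sup_x\E[\phi_1(x)^4]<\infty$, such as random Fourier features, if $\ell/n^{3+4s/d}\to\infty$.
\end{theorem}

The smoothness $t$ of the outcome model is unrelated to the smoothness $s$ of the features. For $d\ge3$, every Mat\'ern kernel with every fixed length scale therefore gives valid intervals. The threshold $t>d/2$ is the natural one. Over H\"older classes, root-$n$ estimation of population means of this kind requires the smoothness indices of the outcome and propensity models to sum to at least $d/2$ \citep{robins2009}, and we assume no smoothness of the latter.

\section{Conclusion}\label{sec:concl}

A regression can overfit badly enough to be inconsistent and still support root-$n$ inference on an average effect. In the model studied here its risk descends twice, and convex weights remove the peak between the two descents.

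Several limitations remain. The covariates are continuous and of fixed dimension, so the model does not literally cover the binned regressors of \citet{spiess2023}. The results for $\ell$ comparable to $n$ use Gaussian features. We do not identify the limiting variance or claim semiparametric efficiency. Proposition~\ref{p:fail} does not cover $\ell=\infty$. Finally, Theorem~\ref{t:sc} excludes a peak up to constants, but does not assert exact monotonicity.

\appendix
\section{Proofs}

\subsection{Preliminaries}

Put
\[
h=n^{-1/d},\qquad \nu=s-d/2>0,\qquad v=1/n+1/m,
\]
so that $h^{2\nu}/n=h^{2s}$. We identify $w\in\R^n$ with the measure $\sum_iw_i\delta_{x_i}$, and measures with functionals on $H$. The dual norm is also written $\|\cdot\|_H$, and $f_X=(f(x_i))_i$. Let $B(x,\rho)=\{y\in\Omega:\|y-x\|_\infty\le\rho\}$, let $\D_\rho$ be the partition of $\Omega$ into dyadic cubes of side $\rho$, and let $\Pol$ be the polynomials of degree less than $s$.

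Write $|f|_B$ for the Sobolev--Slobodeckij seminorm of order $s$ on a box $B$. From its integral definition,
\[
\sum_Q|f|_Q^2\le C\|f\|_H^2\ \text{ for disjoint cubes }Q,\qquad \int_\Omega|f|^2_{B(x,\rho)}\,dx\le C\rho^d\|f\|_H^2 .
\]
Fix a smooth $\zeta$ with values in $[0,1]$, equal to one on $[-1,1]^d$ and supported in $(-2,2)^d$, and let $\zeta_{x,\rho}=\zeta((\cdot-x)/\rho)$. Fix a power of two $M\ge4$ so large that each $P\in\Pol$ oscillates by at most $\frac12\sup_Q|P|$ on each of the $M^d$ congruent subcubes of a cube $Q$. A set \emph{fills} $Q$ if it meets all these subcubes. We use three standard facts, for $\rho\le1$.

\begin{itemize}
\item[(F1)] Let $B\subset\Omega$ be a box with sides comparable to $\rho$. For $f\in H$ there is $P\in\Pol$ such that $f-P$, after dilating $B$ by $1/\rho$, has $H^s$ norm at most $C\rho^\nu|f|_B$. This is the Bramble--Hilbert lemma \citep{dupont1980}. By Sobolev embedding, the same bound holds for the supremum norm and for a H\"older norm. We may take $P$ to interpolate $f$ at a rescaled copy of a fixed unisolvent set. Doing so on each $Q\in\D_\rho$ defines $\pi_\rho f$.
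\item[(F2)] If also $f$ vanishes on a set that fills a cube $Q\subset B$ of side comparable to $\rho$, then (F1) holds with $P=0$. Indeed, $\sup_Q|P|$ is at most twice the maximum of $|P|=|f-P|$ on that set. For $B=B(x,3\rho)$, multiplying by the cutoff and scaling back gives $\|\zeta_{x,\rho}f\|_H\le C|f|_B$.
\item[(F3)] For $\rho$-separated points $u_j$, scaling and bounded overlap give $\|\sum_ja_j\zeta_{u_j,\rho}\|_H^2\le C\rho^{-2\nu}\sum_ja_j^2$. By duality, $\sum_j(\Lambda\zeta_{u_j,\rho})^2\le C\rho^{-2\nu}\|\Lambda\|_H^2$ for every functional $\Lambda$.
\end{itemize}

Let $g\in H$ represent $L-\gamma$, and put $e=\|g\|_H$. By the definition of $\gamma$,
\begin{equation}\label{eq:g}
Lf=\sum_i\gamma_if(x_i)+\langle g,f\rangle_H\quad(f\in H),\qquad g_X=0,\qquad e^2=Lg .
\end{equation}
Let $\psi_i$ be the minimum-norm function with $\psi_i(x_j)=\1\{i=j\}$. It lies in the span of the $k(x_j,\cdot)$, and $\gamma_i=L\psi_i$ and $\|\psi_i\|_H^2=(K^{-1})_{ii}$.

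The upper bound in the next lemma adapts the local-cube argument of \citet{krieg2024}.

\begin{lemma}\label{l:e}
For each fixed $u\ge1$, the $L^u$ norm of $\E[e^2\mid X]$ is at most $C_uh^{2\nu}v$. Also $\E e^2\ge ch^{2\nu}v$, and $e^2\ge ch^{2\nu}/n$ with probability at least $c$.
\end{lemma}

\begin{proof}
Take $\rho_0\in(h/2,h]$ dyadic and $\rho_a=2^a\rho_0\le1$. Let $\Q_0=\D_{\rho_0}$. For $a\ge1$, let $\Q_a$ contain the cubes of $\D_{\rho_a}$ that have a dyadic child not filled by $X$. A given cube belongs to $\Q_a$ with probability at most $C\exp(-c2^{ad})$. The smallest filled cube at these scales that contains a given point belongs to some $\Q_a$. If there is no such cube, then $\Omega$ belongs to the top family, and we use $\sup|f|\le C\|f\|_H$ there. Thus (F2) and Cauchy--Schwarz give, for $f_X=0$ and $U\subset\Omega$,
\begin{equation}\label{eq:local}
L(|f|\1_U)\le C\|f\|_H\sum_a\rho_a^\nu\Big(\sum_{Q\in\Q_a,\ Q\cap U\ne\emptyset}L(Q)^2\Big)^{1/2}.
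\end{equation}
Take $f=g$ and $U=\Omega$. Since $\E L(Q)^2\le C\rho_a^d2^{ad}v$ for $Q\in\D_{\rho_a}$,
\[
\E[e^2\mid X]^{1/2}\le Ch^\nu v^{1/2}\sum_a2^{as}(\rho_a^d|\Q_a|)^{1/2}.
\]
The variable $\rho_a^d|\Q_a|$ lies in $[0,1]$ and has mean at most $C\exp(-c2^{ad})$. Minkowski's inequality gives the upper bound.

Call $Q\in\D_{\rho_0}$ with center $u$ empty if $B(u,2\rho_0)$ contains no control. This has probability at least $c$, independently of $Z$. By (F3) for $\Lambda=L-\gamma$, we have $e^2\ge ch^{2\nu}\sum_{Q\text{ empty}}L(Q)^2$. The bound on $\E e^2$ follows from $\sum_{Q\in\D_{\rho_0}}L(Q)^2\ge\max(\rho_0^d,1/m)$. Finally, $\sum_{Q\text{ empty}}L(Q)$ lies in $[0,1]$ and has mean at least $c$, so it exceeds $c/2$ with probability at least $c/2$. Cauchy--Schwarz gives the last claim.
\end{proof}

\begin{lemma}\label{l:K}
(a) The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $K$ satisfy $\sum_{j>r}\lambda_j\le Cnr^{-2\nu/d}$ for $r\ge1$, and $\tr K^{-1}\ge cnh^{-2\nu}$.

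(b) Under \eqref{D}, there are $\alpha>2$ and variables $A_i$, determined by $x_i$ and the controls in $B(x_i,h)$, with $\|\psi_i\|_H\le h^{-\nu}A_i$ and $\E[A_i^\alpha\mid x_i]\le C$. Consequently $\E[e^2\tr K^{-1}]\asymp nv$.
\end{lemma}

\begin{proof}
(a) By (F1), each evaluation functional is within $C\rho^\nu$ of the span of the evaluations at the at most $C\rho^{-d}$ nodes of $\pi_\rho$. Choosing $\rho\asymp r^{-1/d}$ gives the first claim, which is trivial for bounded $r$. The second follows from $\tr K^{-1}\ge(n-r)^2/\sum_{j>r}\lambda_j$ with $r=\lfloor n/2\rfloor$.

(b) It suffices to exhibit a function that equals one at $x_i$ and vanishes at the other controls. If $d\ge3$, take
\[
y\mapsto\zeta_{x_i,h/2}(y)\prod_{j\ne i:\ x_j\in B(x_i,h)}\frac{(x_j-y)'(x_j-x_i)}{|x_j-x_i|^2}.
\]
In the variable $(y-x_i)/h\in[-1,1]^d$, the $j$th factor has $C^{\lceil s\rceil}$ norm at most $Ch/|x_j-x_i|$. This norm is submultiplicative up to a constant, so we can take $A_i=C\prod_j(Ch/|x_j-x_i|)$. By independence,
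\[
\E[A_i^{5/2}\mid x_i]\le C\Big(1+C\int_{B(x_i,h)}\frac{h^{5/2}\,dy}{|y-x_i|^{5/2}}\Big)^{n-1}\le C(1+C/n)^n\le C .
\]
If $s<d$, take $\zeta_{x_i,\delta/2}$ with $\delta=\min(h,\min_{j\ne i}\|x_j-x_i\|_\infty)$, and $A_i=C(h/\delta)^\nu$. Since $\Pr(\delta<uh\mid x_i)\le Cu^d$ for $u\le1$, any $\alpha\in(2,d/\nu)$ works. The last claim follows from H\"older's inequality, Lemma~\ref{l:e}, and (a).
\end{proof}

\subsection{Regression Risk}

\begin{proof}[Proof of Proposition~\ref{p:weights}]
\underline{Step 1: isolated controls.} Call $x_i$ $\delta$-isolated if $B(x_i,2\delta)$ contains no other control. For such a point, \eqref{eq:g} gives
\begin{equation}\label{eq:isoid}
\gamma_i=L\zeta_{x_i,\delta}-\langle g,\zeta_{x_i,\delta}\rangle_H .
\end{equation}
By bounded overlap and (F3), the sum of $\gamma_i^2$ over isolated controls is at most
\[
Cm^{-2}\,\#\{(j,j'):\|z_j-z_{j'}\|_\infty\le4\delta\}+C\delta^{-2\nu}e^2 .
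\]
Hence, for $\delta\le h$,
\begin{equation}\label{eq:iso}
\E\sum_{i\ \delta\text{-isolated}}\gamma_i^2\le C(h/\delta)^{2\nu}v .
\end{equation}
This bound and $\E e^2\le Ch^{2\nu}v$ also hold for samples of any size in $[n/2,2n]$, with the same $h$ and $v$.

\medskip
\underline{Step 2: a bound that ignores the controls in a ball.} Fix $x\in\Omega$ and $\rho\le1/6$. Let $B=B(x,\rho)$, and choose a cube $Q(x,\rho)\subset B(x,3\rho)\setminus B$ of side $\rho$, measurably in $x$. For a finite set $S\subset\Omega\setminus B$, let $V_0$ be the functions in $H$ that vanish on $S$, and $V_1$ those that vanish on $S\cup B$. Define
\[
\Delta(S)=\sup\{(Lf)^2:f\in V_0,\ f\perp V_1,\ \|f\|_H\le1\},\qquad D(S)=\Delta(S)\,\1\{S\text{ fills }Q(x,\rho)\}.
\]
Both are at most $C$. For \emph{every} control sample $X$ with $X\setminus B=S$,
\begin{align}
\gamma_i^2&\le\Delta(S)\,\|\psi_i\|_H^2\qquad\text{for }x_i\in B,\label{eq:up}\\
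D(S)&\le C\rho^{2\nu}\Big(\sum_{x_i\in B}|\gamma_i|\Big)^2+C|g|_{B(x,3\rho)}^2.\label{eq:down}
\end{align}
The first inequality holds because $\psi_i\in V_0$ and $\psi_i$ is orthogonal to all functions vanishing on $X$. For the second, take $f$ as in the supremum. Since $(1-\zeta_{x,\rho})g\in V_1$, \eqref{eq:g} becomes
\[
Lf=\sum_{x_i\in B}\gamma_if(x_i)+\langle\zeta_{x,\rho}g,f\rangle_H .
\]
Both $f$ and $g$ vanish on $S$. If $S$ fills $Q(x,\rho)$, then (F2) gives $\sup_B|f|\le C\rho^\nu$ and $\|\zeta_{x,\rho}g\|_H\le C|g|_{B(x,3\rho)}$, which proves \eqref{eq:down}.

\medskip
\underline{Step 3: resampling the ball.} Let $\bar a$ be the largest integer with $3^{\bar ad}\le\sqrt n$, and take $\rho=3^ah$ with $0\le a\le\bar a$. Let $F_a(x,j)$ be the expectation of $D(S)$ over $Z$ and over $j$ independent draws $S$ from $p$ conditioned on $\Omega\setminus B$. We claim that
\begin{equation}\label{eq:F}
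\int_\Omega F_a(x,j)\,dx\le C3^{Ca}h^{2\nu}v/n\qquad(n/2\le j\le n).
\end{equation}
Draw an infinite i.i.d.\ sequence from $p$, and stop when $j$ points have fallen outside $B$. These points form $S$. They are independent of the number and positions of the points inside $B$.

Put $W=\lceil C_13^{ad}\rceil$ and $\delta=c_1h/W^2$. The expected number of inside points is at most $C3^{ad}$, so for large $C_1$ there are at most $W$ with probability at least $3/4$. Their conditional density is at most $C\rho^{-d}$. Given at most $W$ of them, the probability that one is within $2\delta$ of another or of $\Omega\setminus B$ is at most $CW^2\delta/\rho\le1/4$ for small $c_1$. Thus, on an event of probability at least $1/2$ that is independent of $(S,Z)$, the stopped sample has size in $[j,j+W]$ and all its points in $B$ are $\delta$-isolated.

Apply \eqref{eq:down} on this event, and bound the value at the stopping time by the sum over its possible values. With $\gamma^{(N)}$ and $g^{(N)}$ computed from the first $N$ points, and isolation understood among those points,
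\[
F_a(x,j)\le C\sum_{N=j}^{j+W}\E\Big[\rho^{2\nu}W\!\!\sum_{i\le N,\ \delta\text{-isolated}}\!\!(\gamma_i^{(N)})^2\,\1\{x_i\in B(x,\rho)\}+|g^{(N)}|^2_{B(x,3\rho)}\Big].
\]
The samples on the right are ordinary i.i.d.\ samples that do not depend on $x$, and $j+W\le2n$. Integrating over $x$ and using Step~1 bounds the left side of \eqref{eq:F} by
\[
C\rho^dW\big(\rho^{2\nu}W(h/\delta)^{2\nu}+h^{2\nu}\big)v .
\]
Since $\rho^d=3^{ad}/n$, this proves \eqref{eq:F}.

\medskip
\underline{Step 4: summing over scales.} Return to the actual sample and condition on $x_1=x$. Let $D_a$ be the value of $D$ for the ball $B(x,3^ah)$, and let $N_a$ count the other controls in that ball. Put $I_0=1$, and for $a\ge1$ let $I_a$ indicate that $X$ does not fill $Q(x,3^{a-1}h)$. Apply \eqref{eq:up} at the first scale whose cube is filled. If there is none, use $|\gamma_1|\le C\|\psi_1\|_H$. This gives
\begin{equation}\label{eq:scales}
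\gamma_1^2\le h^{-2\nu}A_1^2\Big(\sum_{a=0}^{\bar a}I_aD_a+CI_{\bar a+1}\Big).
\end{equation}
The variable $A_1^2I_a$ depends only on the controls inside $B(x,3^ah)$. Given $N_a=r$, it is therefore independent of $D_a$, whose conditional mean is $F_a(x,n-1-r)$. Uniformly in $x$, we have $\Pr(I_a=1)\le C\exp(-c3^{ad})$ and $\Pr(N_a=r)\le\exp(C3^{ad}-r)$. A weighted geometric mean of these two bounds, H\"older's inequality, and Lemma~\ref{l:K} yield
\[
\E\big[A_1^2I_a\1\{N_a=r\}\mid x_1=x\big]\le C\exp\big(-c(3^{ad}+r)\big).
\]
Now integrate \eqref{eq:scales} against $p(x)\le C$. Use \eqref{eq:F} when $n-1-r\ge n/2$, and $F_a\le C$ otherwise. We obtain
\[
\E\gamma_1^2\le\frac{Cv}{n}\sum_{a,r\ge0}3^{Ca}\exp\big(-c(3^{ad}+r)\big)+Ch^{-2\nu}\exp(-c\sqrt n)\le\frac{Cv}n .
\]
Exchangeability gives $\E\|\gamma\|^2\le Cv$.

For later use, let $\epsilon\le1/2$. The event that $x_1$ is not $\epsilon h$-isolated depends only on $B(x,h)$ and has conditional probability at most $C\epsilon^d$. Including its indicator in the application of H\"older's inequality gives
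\begin{equation}\label{eq:noniso}
\E\sum_{i\text{ not }\epsilon h\text{-isolated}}\gamma_i^2\le C\epsilon^cv .
\end{equation}

\underline{Step 5: the lower bound.} Taking $f=1$ in \eqref{eq:g} gives $\sum_i\gamma_i\ge1-Ce$, so $\E\|\gamma\|^2\ge c/n$. Given $X$, the vector $\gamma$ is an average of $m$ i.i.d.\ vectors. Hence $\E\|\gamma\|^2$ is at least $1/m$ times its value for $m=1$. For $m=1$ and a large constant $T$,
\[
\E\sum_i\gamma_i\zeta_{z_1,Th}(x_i)\ge1-C(Th)^{-\nu}\E e\ge\tfrac12,\qquad \E\sum_i\zeta_{z_1,Th}(x_i)^2\le CT^d .
\]
Cauchy--Schwarz gives $\E\|\gamma\|^2\ge c$ in this case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:curve}]
The risk is
\[
R(\ell)=\E\Big[(\hat\gamma'\mu_X-L\mu)^2+\sum_i\hat\gamma_i^2\sigma^2(x_i)\Big].
\]
Given $(X,Z)$, the variable $(L-\gamma)\phi_j$ is Gaussian with variance $e^2$, and its covariance with $\phi_j(x_i)$ is $g(x_i)=0$. Hence $\Phi=K^{1/2}G$ and $b=\Phi'\gamma+e\xi$, where $G\in\R^{n\times\ell}$ and $\xi\in\R^\ell$ have independent standard normal entries.

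\medskip
\underline{Beyond and at the threshold.} For $\ell\ge n$,
\begin{equation}\label{eq:rep}
\hat\gamma-\gamma=eK^{-1/2}(GG')^{-1}G\xi\ \overset d=\ eK^{-1/2}\eta\Big/\sqrt{\chi^2_{\ell-n+1}},
\end{equation}
with $\eta\sim\mathcal N(0,I_n)$ independent of the denominator. Indeed, $(GG')^{-1}G\xi$ is rotation invariant, and given $G$ its first coordinate is normal with variance $((GG')^{-1})_{11}\sim1/\chi^2_{\ell-n+1}$. This proves the identity in part~1, with
\[
R_1=\E\Big[e^2\Big(\mu_X'K^{-1}\mu_X+\sum_i\sigma^2(x_i)(K^{-1})_{ii}\Big)\Big].
\]
Since $\mu_X'K^{-1}\mu_X\le\|\mu\|_H^2$, Lemmas~\ref{l:e} and~\ref{l:K} give $R_1\asymp nv$. Since $|(L-\gamma)\mu|\le e\|\mu\|_H$, Proposition~\ref{p:weights} gives $R(\infty)\asymp v$.

For $\ell<n$, let $\Pi$ project on the columns of $\Phi$ and put $T=\tr(\Phi'\Phi)^{-1}$. Then
\begin{equation}\label{eq:under}
\hat\gamma=\Pi\gamma+e\Phi(\Phi'\Phi)^{-1}\xi,\qquad \Phi'\hat\gamma=b,\qquad \E\|\hat\gamma\|^2\ge\E[e^2T].
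\end{equation}
Part~2 follows from \eqref{eq:rep}, \eqref{eq:under}, and $T\ge\lambda_1^{-1}\tr(G'G)^{-1}$, because $1/\chi_1^2$ and $1/\chi_2^2$ have infinite mean.

\medskip
\underline{Upper bound below the threshold.} Let $\ell\le n-2$, and write $[\,\cdot\,]_u$ for the $L^u$ norm given $(X,Z)$. The matrix $G^+K^{-1/2}$ is a left inverse of $\Phi$, so $T\le\|G^+K^{-1/2}\|_F^2$. For a fixed unit vector $a$, rotation invariance lets us replace $a$ by an independent uniform unit vector in $\|G^+a\|$. Therefore
\[
\big[\|G^+a\|^2\big]_{5/4}\le\frac Cn\big[\tr(G'G)^{-1}\big]_{5/4}\le\frac{C}{n-\ell},
\]
since each diagonal entry of $(G'G)^{-1}$ is distributed as $1/\chi^2_{n-\ell+1}$, with at least three degrees of freedom. Summing over eigenvectors of $K$ and using \eqref{eq:under},
\begin{equation}\label{eq:Gamma}
\big[\|\hat\gamma-\gamma\|^2\big]_{5/4}\le C\Big(\|\gamma\|^2+\frac{e^2\tr K^{-1}}{n-\ell}\Big).
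\end{equation}
For $m\ge c_0n$, the right side has mean at most $C/(n-\ell)$.

Next, for each $\|a\|\le1$ there is $\beta_0$, depending on $G$ but not on $\xi$, such that
\begin{equation}\label{eq:approx}
\big[\|\beta_0\|^2\big]_1\le C,\qquad\big[\|K^{1/2}a-\Phi\beta_0\|^2\big]_5\le Cn\ell^{-2s/d}.
\end{equation}
For $\ell<30$ take $\beta_0=0$. Otherwise we argue as in \citet{halko2011}. In an eigenbasis of $K$, split the coordinates into the first $r=\lfloor\ell/2\rfloor$ and the rest, and take $\beta_0=G_1^+a_1$. Then $\|\beta_0\|^2\sim\|a_1\|^2/\chi^2_{\ell-r+1}$. The residual is $K_2^{1/2}(a_2-G_2\beta_0)$, with $G_2$ independent of $\beta_0$. Its squared length has $L^5$ norm at most $C(\lambda_{r+1}+\ell^{-1}\sum_{j>r}\lambda_j)$. Since $\lambda_{r+1}\le(2/r)\sum_{j>r/2}\lambda_j$, Lemma~\ref{l:K}(a) gives \eqref{eq:approx}.

Apply this, after scaling, to $a=K^{-1/2}\mu_X$, whose length is at most $\|\mu\|_H$. From $\Phi'\hat\gamma=b$,
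\[
\hat\gamma'\mu_X-L\mu=(\gamma-L)\mu+e\,\xi'\beta_0+(\hat\gamma-\gamma)'(\mu_X-\Phi\beta_0).
\]
H\"older's inequality with \eqref{eq:Gamma} and \eqref{eq:approx} now yields
\[
R(\ell)\le C\,\frac{1+n\ell^{-2s/d}}{n-\ell}\le C\Big(\ell^{-2s/d}+\frac1{n-\ell}\Big),
\]
where the last step uses $n=(n-\ell)+\ell$ and $2s>d$.

\medskip
\underline{Lower bound below the threshold.} Balance of the first feature gives $|b_1|\le\|\hat\gamma\|\,\|(\phi_1)_X\|$. Since $\|L\|_H\ge1/\|1\|_H$, we have $\E|b_1|\ge c$. Thus $\E\|\hat\gamma\|^2\ge c/n$, which suffices for $\ell\le n/2$.

For $\ell>n/2$, condition on $X$. Let $\Pi_j$ project on the first $j$ columns of $\Phi$, and put $K_{(j)}=(I-\Pi_j)K(I-\Pi_j)$ and $t_j=\E[\tr K_{(j)}\mid X]$. The residual of column $j+1$ is $K_{(j)}^{1/2}\eta$, with $\eta$ standard normal in the $(n-j)$-dimensional range of $K_{(j)}$. Hence
\[
\tr K_{(j)}-\tr K_{(j+1)}=\frac{\eta'K_{(j)}^2\eta}{\eta'K_{(j)}\eta}\ge\frac{\eta'K_{(j)}\eta}{\eta'\eta}.
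\]
The last ratio has conditional mean $\tr K_{(j)}/(n-j)$, so $t_j/(n-j)$ is nonincreasing. Summing \eqref{eq:approx} over an orthonormal basis gives $t_{\lfloor n/2\rfloor}\le Cnh^{2\nu}$. Therefore $t_{\ell-1}\le C(n-\ell)h^{2\nu}$. Each diagonal entry of $(\Phi'\Phi)^{-1}$ is the inverse squared distance of one column from the span of the others, so Jensen's inequality gives $\E[T\mid X]\ge\ell/t_{\ell-1}$. By Lemma~\ref{l:e}, $\E[e^2T]\ge c/(n-\ell)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:fail}]
By Cauchy--Schwarz in Fourier space, the unit ball of $H^d$ on a unit cube has modulus of continuity $C\omega$ on $(0,1/2]$, where $\omega(u)=\sqrt u$ for $d=1$ and $\omega(u)=u\sqrt{\log(1/u)}$ for $d=2$. The same is true of $H^s$ for $s\ge d$. In both cases $\int_0^{1/2}u^{d-1}\omega(u)^{-2}du=\infty$.

Take $\rho_0\in(h/2,h]$ dyadic. For $Q\in\D_{\rho_0}$, consider the event that the first of its $M^d$ subcubes contains exactly two controls $x_i,x_j$ and every other subcube contains exactly one. It has probability at least $c$. Set $U_Q=\omega(|x_i-x_j|/\rho_0)^{-2}$ on this event, and $U_Q=0$ otherwise. On the event, $\psi_i$ vanishes on a set filling $Q$ and $\psi_i(x_i)-\psi_i(x_j)=1$. So (F2) gives $\|\psi_i\|_H^2\ge ch^{-2\nu}U_Q$.

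By the divergence of the integral, $\E\min(U_Q,T)\to\infty$ as $T\to\infty$, uniformly in $Q$ and large $n$. By the Efron--Stein inequality, $\sum_Q\min(U_Q,T)$ has variance at most $CnT^2$. Hence $\tr K^{-1}/(nh^{-2\nu})\to\infty$ in probability. By Lemma~\ref{l:e}, $\liminf_n\Pr(e^2\tr K^{-1}>T)\ge c$ for every $T$.

In \eqref{eq:rep}, the Paley--Zygmund inequality gives $\eta'K^{-1}\eta\ge\frac12\tr K^{-1}$ with conditional probability at least $1/12$. By the symmetry of $\eta$ and $\ell\le Cn$, we have $\|\hat\gamma\|^2\ge ce^2\tr K^{-1}/n$ with conditional probability at least $c$. Given covariates and features, $\hat\theta$ is Gaussian with variance at least $c\|\hat\gamma\|^2$. Thus $\liminf_n\Pr(\sqrt n|\hat\theta-\theta|>T)\ge c$ for every $T$.
\end{proof}

\subsection{Synthetic Control}

\begin{proof}[Proof of Theorem~\ref{t:sc}]
The lower bound follows from $\|\hat w\|^2\ge1/n$. For the upper bound it suffices to bound the mean of $\|\hat w-L\|_H^2+\|\hat w\|^2$. This quantity is always at most $C$. We may therefore assume that $\ell$ is large and discard events of probability at most $C/n+C\exp(-c\ell)$.

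\medskip
\underline{Step 1: reference weights.} Fix a large power of two $M'$, and then a large constant $C_0$. Take $\varrho_0\in(C_0h/2,C_0h]$ dyadic, and let $\varrho_a=2^a\varrho_0\le1$. Call $Q\in\D_{\varrho_a}$ regular if each of its $(M')^d$ subcubes $Q'$ satisfies three conditions: its concentric half contains a control, $L(Q')\ge\frac12\int_{Q'}q$, and $L(Q')\le2\int_{Q'}q$. Each condition fails with probability at most $\exp(-cn\varrho_a^d)$. Discard the event that $\Omega$ is irregular. Starting from $\Omega$, split a cube whenever its side exceeds $\varrho_0$ and all its children are regular. This gives a partition $\Q$ into regular cubes, with sides $\varrho_Q$.

In $Q\in\Q$, select one control from the concentric half of each subcube $Q'$ and give it mass $L(Q')$. Call this measure $\tilde w$. Its masses are comparable, so for $P\in\Pol$ and large $M'$,
\[
|L(P\1_Q)-\tilde wP|\le\frac C{M'}L(Q)\sup_Q|P|,\qquad \tilde w(P^2)\ge cL(Q)\sup_Q|P|^2,
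\]
with $c,C$ independent of $M'$. Hence there is $P_0\in\Pol$ with $\sup_Q|P_0|\le C/M'\le1/2$ such that $(1+P_0)\tilde w$ agrees with $L$ on polynomials restricted to $Q$. The sum of these measures over $Q$ is a vector $w^0\in\mathcal W$, with $w_i^0\asymp\varrho_Q^d$ at the selected controls. By (F1),
\[
\|w^0-L\|_H^2\le C\sum_{Q\in\Q}\varrho_Q^{2\nu+2d},\qquad\|w^0\|^2\le C\sum_{Q\in\Q}\varrho_Q^{2d}.
\]
A cube of $\Q$ with side above $\varrho_0$ has an irregular child. Summing over scales, and writing $\iota^2=\|\Phi'w^0-b\|^2/\ell$, we get
\begin{equation}\label{eq:w0}
\E\iota^2=\E\|w^0-L\|_H^2\le Ch^{2\nu}/n,\qquad\E\|w^0\|^2\le C/n .
\end{equation}

Let $N_a$ count the failed conditions at scale $\varrho_a$. The cubes of $\Q$ with side above $\varrho_0$ have total volume at most $U=\sum_a(2\varrho_a)^dN_a$, and $\E U\le1/4$ for large $C_0$. Failures of the same type are monotone events of distinct multinomial counts and so are negatively correlated. Thus $\operatorname{Var}N_a\le3\E N_a$, and summing standard deviations gives $\operatorname{Var}U\le C/n$. After discarding the event $U>1/2$, the partition contains $J\asymp n$ cubes of side $\varrho_0$.

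\medskip
\underline{Step 2: nonnegativity.} For a nonnegative measure $u$, write $\|u\|_\rho^2=\sum_{Q\in\D_\rho}u(Q)^2$, which increases with $\rho$. Let $\ell_*=\min(\ell,n)$, and let $\rho$ be the smallest dyadic number with $\rho^{-d}\le c_2\ell_*$. Given $(X,Z)$, let $\mathcal U$ contain the signed measures $u$ on $X\cup Z$ with $\|u\|_H=1$ and $\rho^\nu\||u|\|_\rho\le1$. We claim that
\[
\E_\phi\sup_{u\in\mathcal U}u\phi_1\le C\rho^{-d/2}.
\]
Split $\phi_1$ into $\pi_\rho\phi_1$ and the remainder. By (F1), the functionals $u\circ\pi_\rho$ have norm at most $C$ and lie in a space of dimension at most $C\rho^{-d}$, which bounds the first part. The remainder contributes at most $\rho^{-\nu}(\sum_Q\sup_Q|\phi_1-\pi_\rho\phi_1|^2)^{1/2}$. The H\"older bound in (F1) and Dudley's inequality give $\E\sup_Q|\phi_1-\pi_\rho\phi_1|^2\le C\rho^{2\nu}$, which proves the claim.

The inequality of \citet{gordon1988} states that
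\[
\inf_{u\in\mathcal U}\Big(\sum_{j\le\ell}(u\phi_j)^2\Big)^{1/2}\ge\sqrt{\ell-1}-\E_\phi\sup_{u\in\mathcal U}u\phi_1-r
\]
with probability at least $1-\exp(-r^2/2)$. For small $c_2$ we may thus assume that the infimum is at least $\sqrt\ell/2$. Put $u=\hat w-L$. Either $u/\|u\|_H\notin\mathcal U$, or the optimality of $\hat w$ gives $\|u\|_H\le2\iota$. In both cases, for dyadic $\rho'\in[\rho,1]$,
\[
\|u\|_H\le2\iota+\rho^\nu\big(\|\hat w\|_{\rho'}+\|L\|_{\rho'}\big).
\]
Since $\hat w\ge0$, its mass on a cube of $\D_{\rho'}$ with center $x$ is at most $\hat w\zeta_{x,\rho'}$. So (F3) gives
\[
\|\hat w\|\le\|\hat w\|_{\rho'}\le C\|L\|_{\rho'}+C(\rho')^{-\nu}\|u\|_H .
\]
Choose the constant ratio $\rho'/\rho$ so large that $C(\rho/\rho')^\nu\le1/2$. The last two displays then imply
\begin{equation}\label{eq:spread}
\|\hat w\|^2+\rho^{-2\nu}\|\hat w-L\|_H^2\le C\Big(\frac1{\ell_*}+\Xi\Big),\qquad \Xi=\rho^{-2\nu}\iota^2+\sum_{Q\in\D_{\rho'}}\Big(L(Q)-\int_Qq\Big)^2 .
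\end{equation}
By \eqref{eq:w0}, $\E\Xi\le C/n$. The squared bias thus contributes at most $C\ell_*^{-2s/d}\le C(\ell^{-2s/d}+1/n)$. The variance contributes at most $C/n$ if $\ell\ge c_3n$, for any fixed $c_3>0$.

\medskip
\underline{Step 3: exact balance.} Suppose $\ell<c_3n$. In each of the $J$ smallest cubes, choose a signed measure $u_Q$ on its selected controls that annihilates $\Pol$ and has largest absolute weight one. This is possible once $(M')^d>\dim\Pol$. These controls are $ch$-separated, so $\|u_Q\|_H\ge ch^\nu$ by (F3). By (F1), $\sum_Q(u_Qf)^2\le Ch^{2\nu}\|f\|_H^2$. Hence the matrix $\Psi=(u_Q\phi_j)\in\R^{J\times\ell}$ has conditionally i.i.d.\ Gaussian columns, whose covariance is at most $Ch^{2\nu}I$ and has diagonal entries at least $ch^{2\nu}$.

For a fixed unit vector $\beta$, Gaussian concentration gives $\|\Psi\beta\|_1\ge cJh^\nu$ except with probability $\exp(-cJ)$. The operator norm of $\Psi$ is at most $Ch^\nu\sqrt J$, with the same exceptional probability. For small $c_3$, a union bound over a net of size $C^\ell$ gives $\|\Psi\beta\|_1\ge cnh^\nu\|\beta\|$ for all $\beta$, except with probability $C\exp(-cn)$.

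Let $c_4/n$ be a lower bound for the positive entries of $w^0$. By duality, $\{\Psi'a:\|a\|_\infty\le c_4/n\}$ contains the centered ball of radius $ch^\nu$. By \eqref{eq:w0} and Markov's inequality, this ball contains $b-\Phi'w^0$ except with probability $C\ell/n$. When it does, some $w=w^0+\sum_Qa_Qu_Q$ lies in $\mathcal W$ and satisfies $\Phi'w=b$ and $w\le2w^0$. The minimum-norm rule then gives $\|\hat w\|\le2\|w^0\|$. Using \eqref{eq:spread} on the exceptional event, the variance contributes at most
\[
C\E\|w^0\|^2+\frac C\ell\cdot\frac\ell n+C\E\Xi\le\frac Cn.\qedhere
\]
\end{proof}

\subsection{Inference}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
We first treat Gaussian features and $\ell=\infty$. Here $v\le C/n$, so $e=O_p(h^s)$. Proposition~\ref{p:weights}, Lemma~\ref{l:K}, and \eqref{eq:rep} give $\|\hat\gamma\|=O_p(n^{-1/2})$.

\medskip
\underline{Step 1: the bias.} We may assume $t\le s$. Extend $\mu$ to $H^t(\R^d)$ and truncate its Fourier transform at frequency $1/h$. This gives $\mu=\mu^h+\tilde\mu$ with $\|\mu^h\|_H\le Ch^{t-s}$ and $\|\tilde\mu\|_{L^2}\le Ch^t$. By \eqref{eq:rep}, the second moment of $(\hat\gamma-L)\mu^h$ given $(X,Z)$ is at most $2e^2\|\mu^h\|_H^2=O_p(h^{2t})$. Also
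\[
|(\hat\gamma-L)\tilde\mu|\le\|\hat\gamma\|\,\|\tilde\mu_X\|+L|\tilde\mu|=O_p(h^t).
\]
So the conditional bias is $O_p(n^{-t/d})=o_p(n^{-1/2})$. The same argument for the constant function gives $\sum_i\hat\gamma_i=1+o_p(1)$, and hence $n\|\hat\gamma\|^2\ge1-o_p(1)$.

\medskip
\underline{Step 2: a localization property.} For real $\omega\in C_c^\infty(\R^d)$, let $M_\omega$ denote multiplication by $\omega$ on $H$. We claim that $M_\omega-M_\omega^*$ is compact.

Let $a(\xi)=(\kappa^2+|\xi|^2)^{s/2}$. On the Mat\'ern space over $\R^d$, multiplication by $\omega$ is unitarily equivalent to a constant times the operator on $L^2$ with kernel $\hat\omega(\xi-\eta)a(\xi)/a(\eta)$. The kernel $\hat\omega(\xi-\eta)$ is self-adjoint, and
\[
|a(\xi)/a(\eta)-1|\le C(1+|\xi-\eta|)^{s+1}/(1+|\eta|).
\]
The difference of the two kernels is therefore Hilbert--Schmidt on $|\eta|\le T$. On $|\eta|>T$ it has operator norm $O(1/T)$ by Young's inequality. So it is compact. The space $H$ is isometric to the orthogonal complement of the functions vanishing on $\Omega$, and $M_\omega$ is the compression to that complement. This proves the claim.

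As $X$ becomes dense, unit vectors of $H$ that vanish on $X$ tend to zero pointwise, by equicontinuity, and hence weakly. Compactness thus gives
\begin{equation}\label{eq:comm}
\|(M_\omega-M_\omega^*)g\|_H=o_p(h^s).
\end{equation}

\underline{Step 3: no weight dominates.} We show that $\max_i|\hat\gamma_i|=o_p(n^{-1/2})$. In \eqref{eq:rep}, Lemma~\ref{l:K} gives $\E\sum_i|(K^{-1/2}\eta)_i|^\alpha\le Cnh^{-\nu\alpha}$. Hence $\max_i|\hat\gamma_i-\gamma_i|=O_p(n^{1/\alpha-1})=o_p(n^{-1/2})$. By \eqref{eq:noniso} and \eqref{eq:isoid}, it remains to show for each fixed $\epsilon\le1/2$ that
\begin{equation}\label{eq:two}
\sup_xL\zeta_{x,\epsilon h}=o_p(n^{-1/2}),\qquad\sup_x|\langle g,\zeta_{x,\epsilon h}\rangle_H|=o_p(n^{-1/2}).
\end{equation}
Use the scales $\rho_a$ and families $\Q_a$ from Lemma~\ref{l:e}. Since $m\ge c_0n$, we have $\E L(Q)^4\le C\rho_a^{4d}$ for $Q\in\D_{\rho_a}$. Thus $\max_{Q\in\D_{\rho_0}}L(Q)=O_p(n^{-3/4})$, which proves the first statement.

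For the second, fix a small dyadic $\varrho$, and let $\omega$ range over the finitely many functions $\zeta_{u,\varrho}$ with $u$ the center of a cube in $\D_\varrho$. By \eqref{eq:comm} and \eqref{eq:g},
\[
\|\omega g\|_H^2=\langle g,\omega^2g\rangle_H+o_p(h^{2s})=L(\omega^2g)+o_p(h^{2s}).
\]
For large $n$, the support of $\omega$ meets at most $Cn\varrho^d$ cubes at each scale. So \eqref{eq:local} and Cauchy--Schwarz give
\[
|L(\omega^2g)|\le Ce\,(n\varrho^d)^{1/4}\sum_a\rho_a^\nu\Big(\sum_{Q\in\Q_a}L(Q)^4\Big)^{1/4}.
\]
The sum over $a$ has mean at most $Ch^\nu n^{-3/4}$ and depends on neither $\omega$ nor $\varrho$. Therefore
\[
\max_\omega\|\omega g\|_H^2\le\varrho^{d/4}O_p(h^{2s})+o_p(h^{2s}),
\]
where the $O_p$ term does not depend on $\varrho$. For large $n$ and each $x$, some $\omega$ equals one on the support of $\zeta_{x,\epsilon h}$. For that $\omega$,
\[
|\langle g,\zeta_{x,\epsilon h}\rangle_H|=|\langle M_\omega^*g,\zeta_{x,\epsilon h}\rangle_H|\le C(\epsilon h)^{-\nu}\big(\|\omega g\|_H+o_p(h^s)\big).
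\]
Since $h^{s-\nu}=n^{-1/2}$, letting $n\to\infty$ and then $\varrho\to0$ proves \eqref{eq:two}.

\medskip
\underline{Step 4: normality and the variance estimate.} Given covariates and features, $\hat\tau$ is a sum of independent terms with variance
\[
V=\sum_i\hat\gamma_i^2\sigma^2(x_i)+m^{-2}\sum_j\sigma_1^2(z_j).
\]
We have shown that $c-o_p(1)\le nV=O_p(1)$, that the conditional bias is $o_p(n^{-1/2})$, and that $\sum_i\hat\gamma_i^4+m^{-3}=o_p(n^{-2})$. Lyapunov's theorem, applied conditionally, gives $(\hat\tau-\tau)/\sqrt V\xrightarrow{d}\mathcal N(0,1)$.

In each group the largest nearest-neighbor distance tends to zero in probability. Uniform continuity of $\mu,\mu_1,\sigma^2,\sigma_1^2$ shows that the conditional mean of $\hat V$ is $V+o_p(1/n)$. Each point is the nearest neighbor of at most $C$ others, so each summand of $\hat V$ is conditionally correlated with at most $C$ others. Its conditional variance is thus at most $C(\sum_i\hat\gamma_i^4+m^{-3})=o_p(n^{-2})$. Hence $\hat V/V\to1$ in probability.

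\medskip
\underline{Step 5: non-Gaussian features.} Let $\hat K=\Phi\Phi'/\ell$. Bounded fourth moments give $\|\hat K-K\|_F=O_p(n/\sqrt\ell)$ and $\|\Phi b/\ell-K\gamma\|=O_p(\sqrt{n/\ell})$. Lemma~\ref{l:K} gives $\|K^{-1}\|\le\tr K^{-1}=O_p(n^{2s/d})$. Under the growth condition on $\ell$, it follows that $\|\hat K^{-1}\|=O_p(n^{2s/d})$ and
\[
\|\hat\gamma-\gamma\|=\big\|\hat K^{-1}\big(\Phi b/\ell-K\gamma+(K-\hat K)\gamma\big)\big\|=O_p\big(n^{2s/d}\sqrt{n/\ell}\big)=o_p(1/n).
\]
The bounds on the bias, the norm, and the largest weight used in Step~4 therefore carry over from $\gamma$ to $\hat\gamma$, and that step applies unchanged.
\end{proof}

\end{document}
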